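# Democracy by averaging: Gaussian measurements, erasures, and the parallelogram law

Claude

*Autonomous unpublished manuscript*

**Abstract.** A compressive sensing matrix is *democratic* if it retains the restricted isometry property of order $K$ whichever $D$ of its rows are erased. Laska, Boufounos, Davenport, and Baraniuk showed that an $M\times N$ Gaussian matrix is democratic with high probability once $M$ is a large enough multiple of $(K+D)\log\frac{N+M}{K+D}$. We give a short, self-contained proof with no augmented matrix, projection lemma, covering net, or cited singular value estimate. By the parallelogram law, a matrix that distorts one vector in $\mathbb R^k$ distorts a random vector at least half as much with probability at least $4^{-k}$. This reduces the theorem to a chi-squared tail bound. We recover the theorem with better constants whenever $K+D\le (N+M)/2$, and hence throughout the compressive regime $M\le N$. The published statement omits this condition, but it is false if the dimensions are unrestricted.

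*Keywords:* Compressive sensing; Democracy; Restricted isometry property; Erasures

## 1. Introduction

A compressive sensing (CS) system records a sparse signal $x\in\mathbb R^N$ through $M$ linear measurements $y=\Phi x$. In practice some of these measurements are unusable, and which ones may depend on the signal. A saturating quantizer, for example, spoils exactly the largest entries of $y$. A recovery guarantee for such a system should therefore hold for every sufficiently large set of surviving rows of $\Phi$.

Laska, Boufounos, Davenport, and Baraniuk [1] formalized this requirement as *democracy* and established it for Gaussian matrices. They distinguished it from a weaker property, in which the erased rows are chosen without looking at the measurements. The weaker property is easy to verify, since the surviving rows again form a Gaussian matrix.

In this paper, we derive the strong property from the weak one. Suppose that an adversary can find a set of rows and a sparse signal on which $\Phi$ performs badly. We show that a blind guess then performs half as badly, with a probability that is small but explicit. The outcome of a blind guess is governed by a single chi-squared variable, which is very unlikely to be far from its mean. Comparing these two probabilities bounds the chance that the adversary succeeds.

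The argument recovers the theorem of [1] with isometry constant $\delta$ in place of $\delta/(1-\delta)$ and a smaller failure probability. To match the form of the constants in [1], we assume that the sparsity plus the number of erasures is at most $(N+M)/2$. This is automatic when $M\le N$.

Section 2 recalls the theorem and reviews earlier arguments. Section 3 contains the proof and explains why a restriction on the dimensions is needed. Section 4 compares the proof with its alternatives.

## 2. Background

### 2.1. Restricted isometries and democracy

For a matrix $A$ and a vector $x\ne0$, define the *distortion*

$$
d_A(x):=\frac{\big|\,\|Ax\|_2^2-\|x\|_2^2\,\big|}{\|x\|_2^2}.
$$

We write $\Phi^\Gamma$ for the rows of $\Phi$ indexed by $\Gamma$, and $\Phi^\Gamma_\Lambda$ for the columns of $\Phi^\Gamma$ indexed by $\Lambda$. Logarithms are natural.

**Definition 1.** A matrix $A$ has the *restricted isometry property* (RIP) of order $K$ with constant $\delta$ if $d_A(x)\le\delta$ for every $x\neq 0$ with at most $K$ nonzero entries [2]. An $M\times N$ matrix $\Phi$ is *$(\widetilde M,K,\delta)$-democratic* if $\Phi^\Gamma$ has this property whenever $|\Gamma|\ge\widetilde M$ [1].

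Our target is the following result.

**Theorem 1.** *(Theorem 2 of [1], with its range made explicit.) Let $\Phi$ be an $M\times N$ matrix with independent $\mathcal N(0,1/M)$ entries. Let $1\le K<\widetilde M\le M$, $D=M-\widetilde M$, and $\delta\in(0,1)$. Assume that*

$$
K+D\le (N+M)/2. \tag{1}
$$

*Define $C_1$ and $C_2$ by*

$$
M=C_1(K+D)\log\Big(\frac{N+M}{K+D}\Big),\qquad C_2=\Big(\frac\delta8\Big)^2-\frac{\log(42e/\delta)}{C_1}.
$$

*Then $\Phi$ is $(\widetilde M,K,\delta/(1-\delta))$-democratic with probability greater than $1-3e^{-C_2M}$.*

Since $K+D<M$, condition (1) holds whenever $M\le N$. It is not printed in [1], and we return to it in Section 3.3.

### 2.2. Earlier arguments

The proof in [1], given in full in the report [3], passes through the augmented matrix $[I\ \Phi]$. A concentration bound for this matrix and a covering argument in the style of [4] give it the RIP of order $K+D$. A further theorem, on the RIP after orthogonal projection, then removes the erased rows. Voroninski and Xu [5] and Han and Xu [6] obtain related results from Gaussian concentration, order statistics, and covering arguments.

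The simplest route we know of in the literature is a union bound over submatrices. Fickus and Mixon [7] use it for row erasures without sparsity, and it adapts at once to the sparse setting. This route requires a bound on the extreme singular values of each submatrix. One can cite the Davidson–Szarek bound [8], as [7] does, which rests on Gaussian comparison and concentration theorems. Alternatively, one can prove a bound using a net [9]. We keep the union bound and replace the singular value estimate.

The principle behind the replacement is classical. Salem and Zygmund [10] bound the maximum of a random trigonometric polynomial by showing that it is large on a set of controlled measure and then averaging; see also Kahane [11, Ch. 6]. Dixon [12] uses random vectors to detect extreme eigenvalues. The closest argument for random matrices that we know is Zhivotovskiy's [13, Proposition 2]. It also avoids nets by placing small balls inside a larger one, but it works with pairs of test vectors and the variational formula for relative entropy. Our contribution is an elementary form of this principle, Lemma 1 below, and the resulting proof of democracy.

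## 3. Random signals and democracy

### 3.1. A random signal detects distortion

We begin with a fact about a single deterministic matrix.

**Lemma 1.** *Let $A$ be a real matrix with $k\ge1$ columns, and let $u$ be uniformly distributed in the ball of radius $4$ about the origin of $\mathbb R^k$. If $d_A(x)>\delta$ for some $x\ne0$, then*

$$
\mathbb P\big(d_A(u)>\delta/2\big)\ge4^{-k}.
$$

**Proof.** Put $q(x)=\|Ax\|_2^2-\|x\|_2^2$. Let $v$ maximize $|q|$ on the unit sphere, and set $\rho=|q(v)|>\delta$. If $\|w\|_2\le1$, then $|q(w)|\le\rho$, so the parallelogram law gives

$$
|q(3v+w)+q(3v-w)|=|18q(v)+2q(w)|\ge16\rho .
$$

Hence at least one of the two points $x=3v\pm w$ has $|q(x)|\ge8\rho$. Since $\|x\|_2^2\le16$, that point satisfies $d_A(x)\ge\rho/2>\delta/2$.

The reflection $w\mapsto-w$ preserves volume, so $d_A>\delta/2$ on at least half of the unit ball centered at $3v$. The same holds at $-3v$, because $d_A$ is even. These two balls are disjoint, and each occupies a fraction $4^{-k}$ of the ball of radius $4$. □

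### 3.2. Gaussian matrices are democratic

We prove a bound that covers every division of a budget $S$ between sparsity and erasures at once. It places no restriction on $N$.

**Theorem 2.** *Let $\Phi$ be an $M\times N$ matrix with independent $\mathcal N(0,1/M)$ entries, let $\delta\in(0,1)$, and let $S$ be an integer with $1\le S\le M$. With probability at least*

$$
1-2\Big(\frac{4e(N+M)}{S}\Big)^{S}e^{-\delta^2M/32}, \tag{2}
$$

*$\Phi$ is $(M-D,K,\delta)$-democratic simultaneously for all integers $K\ge1$ and $D\ge0$ with $K+D\le S$.*

**Proof.** Consider a submatrix $A=\Phi^\Gamma_\Lambda$ obtained by erasing $\ell$ rows and selecting $k\ge1$ columns, where $k+\ell\le S$. Call $A$ *bad* if $d_A(x)>\delta$ for some $x\ne0$. It suffices to show that, with probability at least (2), no such submatrix is bad. We treat one signal, then one submatrix, and then all submatrices.

*One signal.* Fix $\Gamma$, $\Lambda$, and $x\ne0$. The variable $Y=M\|Ax\|_2^2/\|x\|_2^2$ is a sum of $M-\ell$ squares of independent standard Gaussians, and $d_A(x)=|Y-M|/M$. We apply the usual Chernoff calculation (cf. [14]). Since $-\log(1-z)\le z+z^2$ for $|z|\le1/2$, we have

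$$
\mathbb E\,e^{t(Y-M)}=e^{-tM}(1-2t)^{-(M-\ell)/2}\le e^{|t|\ell+2t^2M}\qquad\text{for }|t|\le1/4 .
$$

Markov's inequality with $t=\pm\delta/8$ gives

$$
\mathbb P\big(d_A(x)>\delta/2\big)\le2e^{\delta\ell/8+\delta^2M/32-\delta^2M/16}\le2\cdot4^{\ell}e^{-\delta^2M/32}. \tag{3}
$$

*One submatrix.* Draw $u$ as in Lemma 1, independently of $\Phi$. Then

$$
4^{-k}\,\mathbb P(A\text{ is bad})\;\le\;\mathbb P\big(d_A(u)>\delta/2\big)\;\le\;2\cdot4^{\ell}e^{-\delta^2M/32}. \tag{4}
$$

The first inequality follows from Lemma 1 by conditioning on $\Phi$, and the second follows from (3) by conditioning on $u$. Thus $A$ is bad with probability at most $2\cdot4^Se^{-\delta^2M/32}$.

*All submatrices.* The erased rows and selected columns together form a set of at most $S$ objects out of $n=N+M$. The number of such sets is

$$
\sum_{j=0}^S\binom nj\le\Big(\frac nS\Big)^S\sum_{j=0}^n\binom nj\Big(\frac Sn\Big)^j\le\Big(\frac{en}S\Big)^S .
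$$

A union bound now yields (2). □

It remains to compare constants.

**Proof of Theorem 1.** Apply Theorem 2 with $S=K+D$, and put $r=(N+M)/S$. By (1), $r\ge2$, so $4e<2^{7/2}\le r^{7/2}$. Therefore

$$
(4er)^S\le r^{9S/2}=e^{9M/(2C_1)}.
$$

Since $9/2<\log(42e/\delta)$, the probability that $\Phi$ is not $(\widetilde M,K,\delta)$-democratic is at most

$$
2\exp\Big[-\Big(\frac{\delta^2}{32}-\frac{9}{2C_1}\Big)M\Big]<3e^{-C_2M}.
$$

Finally, democracy with constant $\delta$ implies democracy with the larger constant $\delta/(1-\delta)$. □

### 3.3. The range of dimensions

Condition (1) cannot simply be deleted from Theorem 1. Fix $\delta<1/2$, take $N=K=1$ and $\widetilde M=2$, and let $M\to\infty$. Then

$$
\frac M{C_1}=(M-1)\log\Big(1+\frac2{M-1}\Big)\le2 .
$$

Hence $C_2M\to\infty$, and the asserted probability tends to one. Democracy, however, requires $\phi_{11}^2+\phi_{21}^2\ge1-\delta/(1-\delta)>0$. The left side has mean $2/M$, so the true probability tends to zero.

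The original argument also needs such a restriction. The final step in the proof of [3, Theorem 2] uses $\log(ar)\le\log a\cdot\log r$ with $a=42e/\delta$ and $r=(N+M)/(K+D)$. This inequality requires $r>e$, whereas (1) asks only that $r\ge2$. Our proof therefore covers every case that the original proof covers. Outside (1), the bound (2) remains valid.

## 4. Discussion

Apart from a chi-squared estimate and a count of subsets, the proof consists of Lemma 1 and the single line (4). Compared with [1,3], it dispenses with the augmented matrix, its cross-term estimate, the covering argument, and the projection theorem.

Compared with a direct union bound over submatrices, the saving lies in the passage from one signal to all signals. A net proof of that step constructs a separated set, bounds its size by packing, takes a union bound over it, and extends the estimate to the whole sphere. Here the parallelogram law and a ratio of volumes do all of this work, with no appeal to Gaussian comparison or Lipschitz concentration.

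Two further consequences come at no cost. First, Theorem 2 includes the graceful degradation discussed in [1, Section 4.2]. On the same event, erasing $\widetilde D<K$ more rows than planned leaves the RIP of order $K-\widetilde D$ with constant $\delta$. Second, the distribution of $\Phi$ enters only through (3). For any random matrix in which the probability on the left of (3) is at most $p$ for every admissible $\Gamma$, $\Lambda$, and $x$, the same proof bounds the failure probability by $(4e(N+M)/S)^Sp$.

We have not sought the largest tolerable number of erasures. For small $\delta$, Han and Xu [6] allow an erased fraction of order $\delta/\log(1/\delta)$, which is more than either Theorem 1 or Theorem 2 provides.
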